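# On a Short Proof of Safety and Stability in Safe Sliding Mode Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gomez, Cruz-Ancona and Fridman proposed a unit controller that steers an uncertain system to the origin while avoiding an unsafe set. This note gives a short, self-contained proof of their main theorem. The proof needs neither an invariance principle nor a connected sliding manifold. Two hypotheses are taken in the sense in which the original proof uses them: following the planned transient avoids the closure of the unsafe set, and the nominal decrease condition holds on the closure of the controlled trajectory. These give safety and convergence. Lyapunov stability after the transient follows when the hypotheses also cover a small sublevel set of the energy around the origin. Explicit examples show that none of these three provisions can be dropped.

**Index Terms.** Safe sliding mode control; Unit control; Control Lyapunov-barrier functions; Filippov solutions.

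## I. Introduction

Sliding Mode Control (SMC) rejects matched uncertainties by confining the state to a manifold. If part of the state space is forbidden, both the approach to the manifold and the motion on it must avoid that part. Gomez, Cruz-Ancona and Fridman [1] take as sliding variable the derivative, along the input directions, of an energy function $W_0$ of the kind introduced in [2]. A unit controller makes this variable follow a planned transient that ends at zero. Their Theorem 1 states that the resulting solution is safe and asymptotically stable.

The proof in [1] has three stages. Tracking is obtained from a finite-time Lyapunov inequality, by an eigenvalue estimate and the comparison lemma. The closed loop is then rewritten with a projection in order to differentiate $W_0$. Finally, asymptotic stability is referred to the limit-set argument of [2, Proposition 1].

Less is needed at each stage. *The norm of the tracking error starts at zero and cannot increase*, so tracking requires only a sign. *Where the sliding variable vanishes, the derivative of $W_0$ does not contain the input*, so the chain rule gives it at once. Safety and convergence are then read from the scalar function $t\mapsto W_0(x(t))$. To enter the obstacle, this function would have to increase. Each stay away from the origin lowers it by a fixed amount. The connectedness hypothesis [1, Assumption 2] is never used, and no result of [1] or [2] is invoked.

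The statement requires some care, because [1, Theorem 1] is false under the weakest reading of its hypotheses. We take them as the original proof uses them: following the transient must avoid the closure of the unsafe set, and the decrease condition must hold on the controlled trajectory and at its limit points. For Lyapunov stability, which we prove for initial times after the transient, the hypotheses must also cover a small sublevel set of $W_0$. We give a counterexample to the omission of each provision. The reading in which the decrease condition holds globally is also covered, with no avoidance condition on the transient.

The ingredients are classical. The unit control estimate is standard [3], [4] and also opens the proof in [1], whose design is motivated by the cancellation of the uncertain terms on the manifold. Starting with zero error is the idea of integral sliding modes [5]. The boundary argument is a barrier argument of the kind used in [2], and the convergence argument is the one behind Barbalat's lemma [4]. The obstruction in Remark 2 is due to Braun and Kellett [6]. Other safe SMC schemes [7]–[10] use different controllers or manifolds, and we know of no other proof of the theorem considered here.

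Section II fixes the setting. Section III contains the proof, Section IV the examples, and Section V some closing comments.

**Notation.** The closure and boundary of a set $A$ are $[A]$ and $\partial A$. Gradients are rows and all other vectors are columns. The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, and $r_+:=\max\{r,0\}$.

## II. Preliminaries

The plant is

$$\dot x=f(x)+g(x)\big((I+\Delta_g(t,x))u+\delta(t,x)\big),\qquad x(0)=x_0, \tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $f$ and $g$ locally Lipschitz, and $f(0)=0$. The uncertain terms are measurable in $t$, continuous in $x$, and satisfy

$$\|\delta\|\le\rho(t),\qquad \|\Delta_g\|\le\varepsilon<1,\qquad \lambda_{\min}\big(\tfrac12(\Delta_g+\Delta_g^T)\big)\ge\mu>-1 .$$

**Definition 1** ([1], [2])**.** Given an open set $\mathcal D$ of unsafe states, a solution is *safe* if $x(t)\notin[\mathcal D]$ for all $t\ge0$.

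As in [1], asymptotic stability means that $x(t)\to0$ and that the origin is Lyapunov stable.

Fix open sets $\mathcal D\subseteq\mathcal D_0\subseteq\mathcal F$, with $\mathcal D_0$ bounded and $0\notin\mathcal F$. Fix also a closed set $\Omega\subseteq\mathbb R^n$, which records where the hypotheses are imposed.

**Assumption 1.** There are a nominal control $u_{nom}$ and a radially unbounded, lower bounded $C^2$ function $W_0:\mathbb R^n\to\mathbb R$ such that

1. $W_0>0$ on $\mathcal D_0$;
2. $\mathcal U:=\{W_0\le0\}$ is nonempty;
3. $[\mathbb R^n\setminus(\mathcal D_0\cup\mathcal U)]\cap[\mathcal D_0]=\emptyset$;
4. $\nabla W_0\,(f+g\,u_{nom})<0$ on $\Omega\setminus(\mathcal D_0\cup\{0\})$.

In [1], item 4 is written for the states $x(t,x_0)$. The proof there applies it to the robustly controlled solution and, through [2], to the limit points of that solution. This corresponds to taking for $\Omega$ the closure of the trajectory. The global condition corresponds to $\Omega=\mathbb R^n$. Both choices are allowed below.

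## III. Safe Sliding Mode Control

Define

$$\sigma:=(\nabla W_0\,g)^T,\qquad a:=\nabla W_0\,f,\qquad J:=\frac{\partial\sigma}{\partial x},\qquad g_0:=Jg .$$

The safe sliding manifold of [1] is $\mathcal S_{\rm sf}=\{x\notin\mathcal F:\sigma(x)=0\}$. The sliding variable is assumed to have relative degree one, that is, $\sigma$ is $C^1$ and $g_0$ is nonsingular. Nonsingularity is required everywhere in [1]. We require it only on $\Omega$, and work in the open set where it holds.

We first describe motions with $\sigma=0$, whatever input produces them, and then turn to the controller.

### A. Motion on the sliding manifold

Where $\sigma=0$, the nominal control drops out of item 4. Hence $a(0)=0$ and

$$a<0\ \text{ on }\ \mathcal Z\setminus\{0\},\qquad \mathcal Z:=\{x\in\Omega\setminus\mathcal D_0:\sigma(x)=0\}. \tag{2}$$

The set $\mathcal Z$ is closed.

Suppose that $\dot x=f+gv$ for some input $v$, and that $\sigma(x(t))=0$ on an interval. The chain rule gives

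$$\frac{d}{dt}W_0(x(t))=a+\sigma^Tv=a(x(t)). \tag{3}$$

The right-hand side is continuous, so (3) holds at every instant of the interval. Moreover, $J\dot x=0$ gives $v=-g_0^{-1}Jf$. Since $f$ is locally Lipschitz and $f(0)=0$, for each compact $K\subseteq\Omega$ there is a constant $L$ such that

$$\|\dot x\|\le L\|x\|\quad\text{almost everywhere while }x\in K. \tag{4}$$

### B. Robust stabilization and safety

The controller of [1] is $u=u_{nom}+u_{rob}$, where

$$u_{rob}=-k\frac{s}{\|s\|},\qquad s:=g_0^Te,\qquad e:=\sigma(x)-\phi(t), \tag{5}$$

with $u_{rob}=0$ at $s=0$. For some $q>0$, the gain $k(t,x)$ satisfies

$$(1+\mu)k\ \ge\ \|g_0^{-1}J(f+gu_{nom})\|+\|g_0^{-1}\dot\phi\|+\varepsilon\|u_{nom}\|+\rho+q. \tag{6}$$

Solutions are understood in the sense of Filippov [11], under the usual condition that the closed-loop field is measurable and is bounded, on compact sets of states, by a locally integrable function of time. As in [1], the solution from $x_0$ is taken to be defined for all $t\ge0$.

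The transient function $\phi:[0,\infty)\to\mathbb R^m$ is absolutely continuous and has the following properties, for some $t_f>0$ and some set $\mathcal F_r\supseteq\mathcal F\cup[\mathcal D]$.

- **P.1.** Following $\phi$ from $x_0$ avoids $\mathcal F_r$: if $t\le t_f$ and $\sigma(x(\cdot))=\phi(\cdot)$ on $[0,t]$, then $x(t)\notin\mathcal F_r$.
- **P.2.** $\phi(0)=\sigma(x_0)$.
- **P.3.** $\phi(t)=0$ for $t\ge t_f$.

In [1], P.1 is printed as the requirement that the image of $\phi$ be $\sigma(\mathbb R^n\setminus\mathcal F_r)$. The implication above is the use made of it in the proof of [1, Lemma 1], and it agrees with the later description in [8] as a trajectory planned in the state space. The printed requirement alone does not give safety; see Example 2. We include $\partial\mathcal D$ in $\mathcal F_r$ because Definition 1 forbids it, already at $t=0$.

**Lemma 1.** *Every solution of (1), (5), (6) satisfies, for almost all $t$,*

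$$\dot x\in f(x)+\operatorname{range}g(x),\qquad e^T\dot e\le-q\|s\|. \tag{7}$$

*In particular, P.2 implies that $\sigma(x(t))=\phi(t)$ for all $t\ge0$.*

*Proof.* The closed-loop field satisfies the first relation by (1). Along this field,

$$\dot e=g_0\big((I+\Delta_g)u_{rob}+d\big),\qquad d:=g_0^{-1}\big(J(f+gu_{nom})-\dot\phi\big)+\Delta_gu_{nom}+\delta .$$

By (6), $\|d\|\le(1+\mu)k-q$. Therefore

$$e^T\dot e=s^T(I+\Delta_g)u_{rob}+s^Td\le-(1+\mu)k\|s\|+\|d\|\,\|s\|\le-q\|s\|.$$

The two relations can be written as $(I-gg_0^{-1}J)(\dot x-f)=0$ and $e^T(J\dot x-\dot\phi)\le-q\|s\|$. Both are affine in $\dot x$, with coefficients continuous in $x$. They thus survive the limits and convex combinations that define Filippov solutions. Finally, $\|e\|^2$ is nonincreasing by (7), and it starts at zero under P.2. $\square$

**Theorem 1.** *Let $x(t)$ be a solution of (1), (5), (6) on $[0,\infty)$, contained in a closed set $\Omega$ on which $g_0$ is nonsingular. Suppose that Assumption 1 and P.1–P.3 hold. Then:*

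*(i) the solution is safe;*

*(ii) $x(t)\to0$ as $t\to\infty$;*

*(iii) if $\Omega\supseteq\{W_0\le c\}$ for some $c>W_0(0)$, the origin is Lyapunov stable for the closed loop at every initial time $t_0\ge t_f$.*

The restriction on $t_0$ is inherent in the controller: while $\phi$ is being tracked, the origin is in general not an equilibrium.

*Proof.* By Lemma 1 and P.1, $x(t)\notin\mathcal D_0\cup[\mathcal D]$ for $t\le t_f$. By Lemma 1 and P.3, $\sigma(x(t))=0$ for $t\ge t_f$, so (3) and (4) apply from then on. Put $w(t):=W_0(x(t))$.

*(i) Safety.* Items 1 and 3 say that, in a neighborhood of $[\mathcal D_0]$, a point lies in $\mathcal D_0$ exactly when $W_0>0$. In particular, $W_0=0$ on $\partial\mathcal D_0$.

Suppose that $x(\tau)\in\partial\mathcal D_0$ for some $\tau\ge t_f$. If $x(\tau)=0$, then (4) and Gronwall's inequality make $x$ constant on $[t_f,\infty)$, and we are done. Otherwise (2) and (3) give $w(\tau)=0>\dot w(\tau)$. The solution is then outside $\mathcal D_0$ just after $\tau$ and, if $\tau>t_f$, inside $\mathcal D_0$ just before $\tau$. The first fact, applied to the last instant outside $\mathcal D_0$ before a supposed visit, shows that $\mathcal D_0$ is never visited. The second then excludes $\tau>t_f$. Hence $x(t)\notin\mathcal D_0\cup[\mathcal D]$ for all $t\ge0$.

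*(ii) Convergence.* We now know that $x(t)\in\mathcal Z$ for $t\ge t_f$, so $w$ is nonincreasing there. By radial unboundedness, $x$ stays in a compact set $K\subseteq\mathcal Z$. By (4), its speed is at most some $\ell>0$.

Fix $r>0$. By (2) and compactness, there is $\kappa>0$ with $a\le-\kappa$ on $K\cap\{\|x\|\ge r\}$. If $t\ge t_f$ and $\|x(t)\|\ge2r$, then $\|x\|\ge r$ throughout $[t,t+r/\ell]$, so $w$ loses at least $\kappa r/\ell$ on that interval. Since $w$ is bounded below, this cannot happen for arbitrarily large $t$. Thus $x(t)\to0$.

*(iii) Stability.* A global minimizer of $W_0$ lies in $\Omega$, and it lies outside $\mathcal D_0$ by items 1 and 2. There $\nabla W_0=0$, so $\sigma=0$ and $a=0$. By (2), the origin is the only minimizer. It is not on $\partial\mathcal D_0$, because $W_0$ is constant there and the boundary of a bounded open set is never a single point. Every small closed ball $B$ about the origin therefore satisfies

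$$B\subseteq\Omega\setminus\mathcal D_0,\qquad W_0(0)<\min_{\partial B}W_0 .$$

Let $\xi$ be a solution starting in $B$ at time $t_0$, considered until it first reaches $\partial B$. With $\gamma:=1/\max_B\|g_0^{-1}\|$, (7) gives $\frac{d}{dt}\|\sigma\|\le-q\gamma$ while $\sigma\ne0$. So $\sigma$ vanishes after a delay of at most $\|\sigma(\xi(t_0))\|/(q\gamma)$, and from then on $W_0(\xi)$ is nonincreasing by (2) and (3). As $\xi(t_0)\to0$, the delay tends to zero. So does the distance traveled during it, since the speed has a locally integrable bound. For small $\xi(t_0)$, then, $W_0(\xi)$ stays below $\min_{\partial B}W_0$, and $\xi$ never reaches $\partial B$. $\square$

**Remark 1.** Including the limit points in $\Omega$ loses no case in which the conclusion of [1] is true. If item 4 holds along a solution that tends to the origin, then the closure of the trajectory adds only the origin, where item 4 asks nothing.

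**Remark 2.** If $\Omega=\mathbb R^n$, Theorem 1 holds without P.1, and hence also under its printed form. Indeed, P.1 served only to avoid $\mathcal D_0\cup[\mathcal D]$ up to time $t_f$, and in this case $\mathcal D_0$ is empty, cf. [6].

To see this, note that item 4 gives $\nabla W_0\ne0$ outside $\mathcal D_0\cup\{0\}$. The arguments above then apply to $\dot x=-\nabla W_0^T$, with $-\|\nabla W_0\|^2$ in place of $a$. This flow preserves $\mathbb R^n\setminus\mathcal D_0$ and attracts it to the stable origin, hence uniformly on compact sets. Given $p\in\mathcal D_0$, which is nonzero, the flow would contract a large sphere around $p$ within $\mathbb R^n\setminus\{p\}$. That is impossible. A nonempty obstacle thus requires a smaller $\Omega$, as in Example 1.

## IV. Examples

The first example meets all the hypotheses of Theorem 1 with a nonempty obstacle. The other two show why the hypotheses are stated as they are. They play no part in the proof.

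All three share one construction. Write $x=(y,z)\in\mathbb R^2\times\mathbb R$. Let $\mathcal X$ and $\mathcal D$ be the open balls of radii $1$ and $1/2$ about $x_c=(0,0,4)$, and set

$$W_0=\tfrac12\|x\|^2-18+50\big(1-\|x-x_c\|^2\big)_+^3,$$

$$\mathcal D_0=\{x\in\mathcal X:W_0>0\},\qquad \mathcal F=\{\|y\|<1,\ z>3\}.$$

Since $50(3/4)^3>18$, we have $[\mathcal D]\subset\mathcal D_0$. Also $\{W_0>0\}\setminus\mathcal D_0=\{\|x\|>6\}$, so items 1–3 hold.

The gradient is $\nabla W_0=(\alpha y^T,\zeta)$, where

$$\alpha=1-300\big(1-\|x-x_c\|^2\big)_+^2,\qquad \zeta=\alpha(z-4)+4 .$$

These two functions never vanish together. If $R$ is the planar rotation by $\pi/2$, the matrix $M=\alpha I+\zeta R$ is therefore invertible. For a polynomial $h$ with $h(0)=0$, take

$$f=\begin{pmatrix}0\\-h(z)\end{pmatrix},\qquad g=\begin{pmatrix}I\\(Ry)^T\end{pmatrix}M^{-T},\qquad u_{nom}=-(1+100a_+)y,$$

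with $\Delta_g=0$ and $\delta=0$. Then $\sigma=M^{-1}My=y$, and $g_0=M^{-T}$ is nonsingular everywhere. The set $\mathcal S_{\rm sf}=\{y=0,\ z\le3\}$ is connected and contains the origin, as [1] requires.

The expression in item 4 equals $a-(1+100a_+)\|y\|^2$, and $a=-zh(z)$ outside $\mathcal X$. The expression is negative if $\|y\|\ge0.1$, and also if $a\le0$ and $(a,y)\ne0$.

Choose $x_0=(2,0,z_0)$, $\phi(t)=((2-t)_+,0)$ and $t_f=2$. Every motion obeys $\dot z=-h(z)+(Ry)^T\dot y$. By Lemma 1, the controlled solution is given by

$$y=\phi(t),\qquad \dot z=-h(z). \tag{8}$$

Outside $\mathcal X$, and where $zh(z)\ge0$, the nominal solution satisfies

$$\frac{d}{dt}\|y\|=-\frac{\|y\|}{1+z^2},\qquad \dot z=-h(z)-\frac{z\|y\|^2}{1+z^2}. \tag{9}$$

**Example 1.** Let $h(z)=z$ and $z_0=2$. All the hypotheses of Theorem 1 hold with $\mathcal F_r=\mathcal F$, $\Omega=\{z\le3\}$ and $c=-17$.

**Example 2.** *The printed form of P.1 does not give safety.* Let $h(z)=z$ and $z_0=4\exp(1.6)$. Let $\mathcal F_r$ be the complement of $\{x_0\}\cup\{(\theta,0,0):0\le\theta\le2\}$. The image of $\phi$ is then exactly $\sigma(\mathbb R^3\setminus\mathcal F_r)$.

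Item 4 holds on the closed set $\Omega=(\mathbb R^3\setminus\mathcal X)\cup\{\|y\|\ge0.1\}$. This set contains the solution (8), because $z(t)>3$ implies $t<1.9$. It also contains the nominal solution. Indeed, while $z\ge3$, (9) gives $d\ln\|y\|/dz\le z^{-3}$, so $\|y\|\ge2\exp(-1/18)>1$. The nominal solution thus misses $\mathcal X$ and tends to the origin. Nevertheless, the controlled solution has $x(1.6)=(0.4,0,4)\in\mathcal D$.

**Example 3.** *Item 4 along the solution gives neither convergence nor stability.* Let $z_0=2$, and let $\mathcal F_r$ be the complement of the arc $x([0,2])$ given by (8). Both forms of P.1 then hold.

First take $h(z)=z(z-1)^2$. Item 4 holds at every point of the controlled solution and of the nominal one. Along (9), $y\to0$ and $\ln z-\|y\|^2/2$ is nonincreasing. So $z$ eventually falls below $1$, and the nominal solution tends safely to the origin. The controlled solution, however, tends to $(0,0,1)$. Item 4 is therefore needed at limit points.

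Next take $h(z)=z^2$. Parts (i) and (ii) of Theorem 1 apply with $\Omega=\{0\le z\le2\}$. Yet the sliding motion $\dot z=-z^2$ escapes from every negative initial value, so the origin is unstable. The condition in part (iii) cannot be omitted.

## V. Conclusions and Discussion

With its hypotheses read as in Theorem 1, the main result of [1] rests on one sign estimate for the tracking error and on the identity $\dot W_0=\nabla W_0\,f$ on the sliding manifold. The nominal control matters only because its existence makes this derivative negative. Neither uniqueness of solutions nor connectedness of the manifold enters the argument.

The proof also separates the two sources of safety. After $t_f$, the energy function alone keeps the state away from the obstacle. Before $t_f$, the controller only guarantees that the plan is followed, and Example 2 shows that the plan must be checked in the state space. Constructing such a plan for a given obstacle remains a design problem, which this note does not address.
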